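# EXACT LEVELS OF MEASURABILITY FOR CLOSED LOOPS IN FINITE HORIZON STOCHASTIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Borel space stochastic control with bounded costs, nearly optimal feedback laws can be chosen analytically measurable. Closing the loop composes these laws, and composition can destroy analytic measurability. We determine how much of this loss is unavoidable, in terms of Selivanovskij's hierarchy, whose first level is the analytic σ-algebra. We consider $N$-stage problems with nonrandomized controls, regarded as functions of the initial state and the past disturbances. The constraints must hold quasi surely for an analytic set $\mathcal P$ of disturbance laws that contains the nominal ones. The least level that suffices for $\varepsilon$-optimal control of every such problem is $1$ if $\mathcal P$ is dominated and $N$ if it is not. For problems in which the Dynamic Programming infima are attained, the corresponding levels for optimal control are $2$ and $N+1$. For uniformly optimal control of these problems the level is $2$, $N+1$ or $2N$, according as the members of $\mathcal P$ are mutually equivalent, merely dominated, or not dominated. The lower bounds rest on the join theorem for the hyperjump.

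## 1. Introduction

Let a system evolve according to

$$x_{k+1}=f(x_k,u_k,w_k),\qquad k=0,\dots,N-1, \tag{1}$$

under the constraint $(x_k,u_k)\in\Gamma$, and let the aim be to minimize the expected value of $\sum_k g(x_k,u_k,w_k)$. A policy prescribes $u_k=\mu_k(x_k)$. Once the loop is closed, each control is a function of the initial state and the past disturbances. For instance,

$$u_1=\mu_1\big[f(x_0,\mu_0(x_0),w_0)\big]. \tag{2}$$

Such functions are the random variables of the problem. They are also the natural decision variables in multistage stochastic programming and in quasi-sure finance [3]. We ask how measurable they can be made.

The measurability of the individual laws $\mu_k$ has been studied at length. Borel laws do not suffice, and Blackwell, Freedman and Orkin [2] introduced analytically measurable ones. Shreve and Bertsekas [15, Cor. 5.1] obtained $\varepsilon$-optimal Markov policies of this kind when the optimal costs are finite. They went on to universally measurable policies, in part because analytic measurability is not preserved by composition. They also remarked that the limit σ-algebra of Selivanovskij [12] is the smallest enlargement that repairs this defect (see [1, Appendix B], [14]).

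That remark concerns arbitrary compositions. A controller, however, chooses the functions that are composed in (2), and could choose them with care. So it is not clear that a control problem ever forces the closed loop out of the analytic σ-algebra. Two lines of work suggest that it might not. One can select a whole strategic measure for each initial state in a single step, as Yu [17] does. Also, Srivatsa [16] showed that a limit measurable set in a product agrees, up to null sections, with a set generated by rectangles having one Borel side. Both methods discard null sets. The purpose of the framework of [15] was to do without exceptional sets, and nondominated models [3] have no single measure to define them.

This paper has two objectives. The first is to compute exactly how far up Selivanovskij's hierarchy the closed loop must go (Proposition 1). The answer depends on which sets of disturbances may be neglected. Without a dominating measure, near optimality costs one level per stage in the worst case, and uniform optimality costs two. This happens already for a scalar linear system with a Borel constraint (Proposition 2). The second objective is to show that the obstruction is not peculiar to our examples. A Borel constraint set has a selector that preserves analytic measurability in the presence of an uncountable parameter only if it has a Borel selector (Proposition 3). I know of no earlier lower bounds of this kind.

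The main outside tool is the join theorem for the hyperjump, due to Slaman and presented by Jananthan and Simpson [5]. The idea of turning join theorems into statements about measurability is Kihara's [7], who applied the theorem of Shore and Slaman [13] to the Borel hierarchy. Our two auxiliary constructions, Lemmas 2 and 3, adapt Gandy's basis theorem and an argument of Burgess and Mauldin [4].

Section 2 formulates the problem and § 3 states the results. The upper bounds are proved in § 4 and the lower bounds in § 5. Appendix A contains the recursion theory.

## 2. Problem formulation

We write $\mathcal N=\mathbb N^{\mathbb N}$, and $P(W)$ for the space of probability measures on a Borel space $W$. Analytic sets, lower semianalytic functions and stochastic kernels are as in [15, § 6].

For a Borel space $X$, let $\mathcal L^0_X$ be the Borel σ-algebra. Let $\mathcal L^{n+1}_X$ be the σ-algebra generated by the sets

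$$\bigcup_{b\in\mathcal N}\bigcap_{j}E_{b|j},\qquad E_s\in\mathcal L^n_X .$$

These σ-algebras increase with $n$ and consist of universally measurable sets, and $\mathcal L^1_X$ is the analytic σ-algebra. A function is *of level $n$* if it is $\mathcal L^n$-measurable. A tuple of functions of level $n$ is of level $n$. Since preimages commute with all the operations involved, a composition of functions of levels $m$ and $n$ is of level $m+n$.

We use the following facts from [15, § 6] and [1, Chap. 7].

**(F1)** Bounded lower semianalytic functions remain so under addition, Borel substitution, integration against a Borel kernel, and partial minimization over an analytic set. In particular, if $R$ is a Borel kernel and $A$ is analytic, then $\{\xi:R(A_\xi\mid\xi)=1\}$ is analytic.

**(F2)** An analytic set $D\subset X\times Y$ has a selector of level $1$ on its projection (the Jankov–von Neumann lemma). If $h$ is bounded and lower semianalytic on $D$, then $\inf_{y\in D_x}h(x,y)$ has an $\varepsilon$-minimizer of level $1$. If the infimum is always attained, it has an exact minimizer of level $2$.

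The last assertion is implicit in [15]. One selects from the analytic set $\{((x,c),y):(x,y)\in D,\ h(x,y)\le c\}$ and substitutes for $c$ the infimum, which is of level $1$.

Fix a Borel space $W$ and a nonempty analytic set $\mathcal P\subset P(W)$. An *$N$-stage problem over $\mathcal P$* consists of the following elements.

- $S$, $C$: nonempty Borel spaces of states and controls.
- $\Gamma\subset S\times C$: an analytic set all of whose sections $\Gamma_x$ are nonempty.
- $f:S\times C\times W\to S$: a Borel function.
- $p(dw\mid x,u)$: a Borel kernel with values in $\mathcal P$.
- $g:S\times C\times W\to\mathbb R$: a bounded lower semianalytic function.

The Dynamic Programming algorithm starts from $J_0=0$ and sets, for $k=N-1,\dots,0$,

$$G_k(x,u)=\int\big\{g(x,u,w)+J_{N-k-1}[f(x,u,w)]\big\}\,p(dw\mid x,u),$$

$$J_{N-k}(x)=\inf_{u\in\Gamma_x}G_k(x,u). \tag{3}$$

These functions are bounded and lower semianalytic. The problem is *attained* if every infimum in (3) is a minimum.

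Let $\mathcal P^{(N)}$ be the set of laws $q_0(dw_0)\,q_1(dw_1\mid w_0)\cdots$ on $W^N$ formed from universally measurable kernels with values in $\mathcal P$. Following [3], a property holds *quasi surely* (q.s.) if it holds almost surely under every member of $\mathcal P^{(N)}$. For $\mathcal P=P(W)$ this means everywhere.

A *plan* $\nu$ is a sequence of universally measurable maps $\nu_k:S\times W^k\to C$, $k<N$. It is of level $n$ if every $\nu_k$ is. It generates a trajectory through (1) and $u_k=\nu_k(x_0,w_0,\dots,w_{k-1})$. The closed loop of a universally measurable policy is a plan, and so is that of a history dependent one.

Drawing $w_k$ from $p(\cdot\mid x_k,u_k)$ gives the *nominal law* $P^\nu_{x_0}\in\mathcal P^{(N)}$ and the expected cost $J_\nu(x_0)$. If two plans have the same trajectory almost surely under the nominal law of one of them, then they have the same nominal law, by induction on $k$, and hence the same cost. A telescoping sum gives

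$$J_\nu(x_0)-J_N(x_0)=\sum_{k=0}^{N-1}E^\nu_{x_0}\big[G_k(x_k,u_k)-J_{N-k}(x_k)\big]. \tag{4}$$

A plan is *admissible* if, for every $x_0$, q.s. $(x_k,u_k)\in\Gamma$ for all $k$. In that case each term of (4) is nonnegative. An admissible plan is

- *$\varepsilon$-optimal* if $J_\nu\le J_N+\varepsilon$;
- *optimal* if $J_\nu=J_N$;
- *uniformly optimal* if, for every $x_0$, q.s. $G_k(x_k,u_k)=J_{N-k}(x_k)$ for all $k$.

The closed loop of a uniformly $N$-stage optimal policy is uniformly optimal [15, Prop. 2(b)].

## 3. Main results

Let $\ell_{\rm near}$ be the least $n$ such that every $N$-stage problem over $\mathcal P$ has, for each $\varepsilon>0$, an $\varepsilon$-optimal plan of level $n$. Let $\ell_{\rm opt}$ be the least $n$ such that every attained $N$-stage problem over $\mathcal P$ has an optimal plan of level $n$. Define $\ell_{\rm unif}$ in the same way for uniformly optimal plans.

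Call $\mathcal P$ *dominated* if all its members are absolutely continuous with respect to one probability measure. There are three possibilities.

*Type I.* The members of $\mathcal P$ are mutually equivalent. An example is the set of nondegenerate normal laws on the line.

*Type II.* $\mathcal P$ is dominated but not of type I. An example is $P(W)$ for a countable $W$ with more than one point.

*Type III.* $\mathcal P$ is not dominated. Examples are $P(W)$ for an uncountable $W$, and the laws of an infinite sequence of coin tosses with unknown bias.

**PROPOSITION 1.** *For every nonempty analytic $\mathcal P$ and every $N\ge1$, the three levels are as follows.*

| | Type I | Type II | Type III |
|---|:-:|:-:|:-:|
| $\ell_{\rm near}$ | $1$ | $1$ | $N$ |
| $\ell_{\rm opt}$ | $2$ | $2$ | $N+1$ |
| $\ell_{\rm unif}$ | $2$ | $N+1$ | $2N$ |

*For each $\mathcal P$ and $N$, a single attained problem gives all three lower bounds. In it $\Gamma$ is closed, $g$ is continuous and the kernel is constant, and no admissible plan has level below $\ell_{\rm near}$.*

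The constant entries are included for completeness. The substance of the proposition lies in the four entries that grow with $N$.

**COROLLARY 1.1.** *Let $N\ge2$. Every $N$-stage problem over $\mathcal P$ has an analytically measurable admissible plan if and only if $\mathcal P$ is dominated.*

Recall that each of these problems has analytically measurable $\varepsilon$-optimal policies. State feedback and disturbance feedback therefore call for different σ-algebras. The next result shows that this does not require complicated dynamics.

**PROPOSITION 2.** *There is a Borel set $\Gamma\subset\mathbb R^2$ with nonempty sections and the following property. Let*

$$x_{k+1}=x_k+u_k+w_k,\qquad x_0,w_k\in\mathbb R,$$

*where $u_k\in\Gamma_{x_k}$ is given by any function, measurable or not, of $(x_0,w_0,\dots,w_{k-1})$. Then, for every $N\ge1$, the map $(x_0,w_0,\dots,w_{N-1})\mapsto x_N$ is not of level $N-1$.*

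In particular, $x_2$ is never analytically measurable. The failure at the second stage has a general explanation.

**PROPOSITION 3.** *Let $\Gamma\subset S\times C$ be a Borel set with nonempty sections, and let $W$ be an uncountable Borel space. The following are equivalent.*

(a) *$\Gamma$ has a Borel selector.*

(b) *$\Gamma$ has a selector $\mu$ such that $\{(x,w):(x,\mu(x),w)\in A\}$ is analytically measurable for every analytic $A\subset S\times C\times W$.*

The proofs occupy the next two sections.

## 4. The construction of plans

We need two lemmas. The first parametrizes control functions up to null sets, for all measures at once.

**LEMMA 1.** *For nonempty Borel spaces $X$ and $C$ there is a Borel map $e:\mathcal N\times X\to C$ with the following property. For every $Q\in P(X)$ and every universally measurable $\psi:X\to C$, there is a $y$ such that $e(y,\cdot)=\psi$ $Q$-almost everywhere.*

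*Proof.* Regard $X$ and $C$ as Borel subsets of $2^{\mathbb N}$. Enumerate as $s_0,s_1,\dots$ the locally constant maps of $2^{\mathbb N}$ into itself whose values are eventually zero. For each $Q$ they are dense for convergence in probability, so some sequence of them converges to $\psi$ almost everywhere. Let $e(y,\xi)=\lim_n s_{y(n)}(\xi)$ when this limit exists and lies in $C$. Let $e$ take a fixed value otherwise. Q.E.D.

The second lemma is a parametrized form of Gandy's basis theorem, with the usual Gandy–Harrington proof (compare [5, § 2]).

**LEMMA 2.** *Let $A\subset X\times\mathcal N$ be analytic and let $h:X\times\mathcal N\to\mathbb R$ be lower semianalytic. Then $A$ has a selector $\varphi$ on its projection such that $x\mapsto(\varphi(x),h(x,\varphi(x)))$ is of level $1$.*

*Proof.* Put $A_0=A$, and let $A_1,A_2,\dots$ enumerate the sets $\{h<r\}$ with $r$ rational. Write $A_i$ as the projection of a closed set $F_i\subset X\times\mathcal N\times\mathcal N$.

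A *condition* consists of a finite set $I\subset\mathbb N$ and finite sequences $\sigma$ and $\beta_i$, $i\in I$. It is *consistent at $x$* if there are $y$ extending $\sigma$ and $b_i$ extending $\beta_i$ with $(x,y,b_i)\in F_i$ for all $i\in I$. There are countably many conditions, and each is consistent on an analytic set of $x$.

For $x$ in the projection of $A$, start with $I=\{0\}$ and empty sequences. At step $i\ge1$, add $i$ to $I$, with $\beta_i$ empty, if the result is consistent at $x$. Then lengthen each sequence by one term, in the first way that retains consistency. The condition reached at any given step is a function of $x$ of level $1$. Hence so is the limit $\varphi(x)$ of the sequences $\sigma$.

If $i$ belongs to $I$ at some step, then $(x,\varphi(x))\in A_i$ because $F_i$ is closed. The limit of the sequences $\beta_i$ is a witness. If $i$ was rejected, then $(x,\varphi(x))\notin A_i$, since otherwise $\varphi(x)$ and the limit witnesses would show that adding $i$ was consistent. Thus each set $\{x:(x,\varphi(x))\in A_i\}$ belongs to $\mathcal L^1_X$. Q.E.D.

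*Proof of the upper bounds in Proposition 1.* The problem is assumed to be attained whenever exact optimality is under discussion.

(a) *The bounds $N$ and $2N$.* By (F2), choose an $\varepsilon/N$-minimizer $\mu_k$ of level $1$ in each infimum (3). The closed loop is $\varepsilon$-optimal by (4). By induction, $x_k$ is of level $k$ and $u_k$ is of level $k+1$. With exact minimizers of level $2$, the closed loop is uniformly optimal and $u_k$ is of level $2k+2$.

(b) *Selection of codes.* Let $e_k$ be the map of Lemma 1 for $X=W^k$. A *code* $y=(y_0,\dots,y_{N-1})\in\mathcal N^N$ defines the plan

$$u_k^y=e_k(y_k,w_0,\dots,w_{k-1}).$$

Its trajectory $(x^y_k,u^y_k)$ is Borel in $(x_0,y,w)$. Its nominal law $P^y_{x_0}$ is a Borel kernel, and its cost $K(x_0,y)$ is lower semianalytic.

If $q$ dominates $\mathcal P$, then $q^N$ dominates $\mathcal P^{(N)}$ by Fubini's theorem. In that case put $R_{x_0,y}=q^N$. For type III put $R_{x_0,y}=P^y_{x_0}$. By (F1), the set

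$$D=\big\{(x_0,y):\ R_{x_0,y}\text{-almost surely }(x^y_k,u^y_k)\in\Gamma\text{ for all }k\big\}$$

is analytic, and (4) gives $K(x_0,y)\ge J_N(x_0)$ on $D$.

Conversely, let $\nu$ be one of the closed loops in (a), and fix $x_0$. Lemma 1 gives a code whose controls agree with those of $\nu$ almost surely, under $q^N$ in the dominated case and under $P^\nu_{x_0}$ for type III. This code lies in $D_{x_0}$ and has cost $J_\nu(x_0)$. Hence

$$\inf_{y\in D_{x_0}}K(x_0,y)=J_N(x_0),$$

and the infimum is attained if the problem is. By (F2) there is an $\varepsilon$-minimizer $y=\eta(x_0)$ of level $1$ and, for an attained problem, an exact minimizer $y=\eta(x_0)$ of level $2$.

(c) *The constant entries.* If $\mathcal P$ is dominated, the plan $e_k(\eta_k(x_0),w_0,\dots,w_{k-1})$ is admissible and has the level of $\eta$. This gives the first two rows for types I and II. For type I, all members of $\mathcal P^{(N)}$ are mutually equivalent, so (4) shows that every optimal plan is uniformly optimal.

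(d) *The bound $N+1$ for type III.* Let $\eta$ be the exact minimizer from (b), and let $\mu^\circ$ be a selector of $\Gamma$ of level $1$. Put $\rho(x,u)=u$ if $(x,u)\in\Gamma$, and $\rho(x,u)=\mu^\circ(x)$ otherwise. Then $\rho$ is of level $1$. Define

$$u_0=e_0(\eta_0(x_0)),\qquad u_k=\rho\big[x_k,\ e_k(\eta_k(x_0),w_0,\dots,w_{k-1})\big]\quad(k\ge1).$$

Here $u_0\in\Gamma_{x_0}$, because $u_0$ is not random and is almost surely feasible. So the plan satisfies the constraints everywhere. It agrees with the coded plan almost surely under the nominal law of the latter, and is therefore optimal. By induction, $u_k$ is of level $k+2$.

(e) *The bound $N+1$ for type II.* Let $q$ dominate $\mathcal P$. The functions

$$\gamma_k(x_0,y_0,\dots,y_{k-1})=\int J_{N-k}(x^y_k)\,dq^k$$

are lower semianalytic. Let $A^k$ be the set of pairs $((x_0,y_0,\dots,y_{k-1},c),\,y_k)$ such that

$$(x^y_k,u^y_k)\in\Gamma\quad q^k\text{-almost surely},\qquad \int G_k(x^y_k,u^y_k)\,dq^k\le c .$$

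This set is analytic. When $c=\gamma_k$, its section consists exactly of the $y_k$ for which $u^y_k$ is $q^k$-almost surely a minimizer in (3) at $x^y_k$. That section is nonempty, by Lemma 1 applied to $\mu_k(x^y_k)$, where $\mu_k$ is an exact minimizer.

Apply Lemma 2 to $A^k$ with $h=\gamma_{k+1}$. It yields such a $y_k$, together with the number $\gamma_{k+1}$, as a function of level $1$ of $(x_0,y_0,\dots,y_{k-1},\gamma_k)$. Since $\gamma_0=J_N(x_0)$ is of level $1$, induction shows that $(y_0,\dots,y_k,\gamma_{k+1})$ is a function of $x_0$ of level $k+2$. The resulting plan is uniformly optimal and of level $N+1$. Q.E.D.

## 5. Problems in which the bounds are attained

We now use the notation of Appendix A. Thus $\oplus$ is the join, $\le_h$ is hyperarithmetic reducibility, and $\mathcal O^n$ is the $n$-fold hyperjump. By Lemma A.1, a function of level $n$ produces nothing beyond the $n$-fold hyperjump of its argument and a fixed parameter. We build a problem in which every admissible control lies outside the reach of the current state. A suitable disturbance then converts this excess into a full hyperjump, and the process repeats.

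Levels are invariant under Borel isomorphisms, so we take $W$ to be a Borel subset of $2^{\mathbb N}$. For type III the space $W$ is uncountable, and we take $W=2^{\mathbb N}$. The next lemma says that the disturbance can then transmit any message with positive probability. Its proof follows the method of [4].

**LEMMA 3.** *Let $\mathcal P$ be of type III and let $p^*\in\mathcal P$. There are a Borel set $W_0$ with $p^*(W_0)=0$, a continuous map $t\mapsto p_t$ from $2^{\mathbb N}$ into $\mathcal P$, and a Borel map $\tau:W\to2^{\mathbb N}$ such that*

$$p_t\big(W_0\cap\tau^{-1}(t)\big)>0\qquad\forall t\in2^{\mathbb N}.$$

*Proof.* Let $\pi:\mathcal N\to\mathcal P$ be a continuous surjection. We choose $b_\xi\in\mathcal N$ and mutually singular nonzero measures $m_\xi\le\pi(b_\xi)$ for $\xi<\omega_1$. At stage $\xi$, take a probability measure $q$ dominating the earlier $m$'s. Choose $b_\xi$ so that $\pi(b_\xi)$ is not absolutely continuous with respect to $q$, and let $m_\xi$ be its singular part.

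For some $\delta>0$, uncountably many $m_\xi$ have mass at least $\delta$. The corresponding pairs $(b_\xi,m_\xi)$ lie in the product of $\mathcal N$ with the space of subprobability measures on $W$, which is Polish. After discarding countably many pairs, we have a nonempty set $D$ without isolated points.

For binary strings $s$ of length $n\ge1$ we construct open sets $V_s$ meeting $D$, and clopen sets $U_s\subset W$, such that:

- $V_s$ has diameter at most $2^{-n}$, and contains the closures of $V_{s0}$ and $V_{s1}$;
- the sets $U_s$ with $s$ of length $n$ are disjoint;
- $m(W-U_s)<2^{-n}$ for all $(b,m)\in V_s$.

To pass to the next length, choose two points of $D$ in each $V_s$, all of them distinct. Their measures are mutually singular, so they are nearly concentrated on disjoint clopen sets. Since $m\mapsto m(U)$ is continuous for clopen $U$, small neighborhoods of the chosen points will serve.

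For $t\in2^{\mathbb N}$, let $(b_t,m_t)$ be the point of $\bigcap_nV_{t|n}$, and put $p_t=\pi(b_t)$. This depends continuously on $t$. As the point lies in the closure of $D$, we have $m_t\le p_t$ and $m_t(W)\ge\delta$. By the Borel–Cantelli lemma, $m_t$-almost every $w$ lies in $U_{t|n}$ for all large $n$. This relation between $w$ and $t$ is Borel, and each $w$ satisfies it for at most one $t$. It therefore extends to a Borel function $t=\tau(w)$, and $p_t(\tau^{-1}(t))\ge\delta$.

Finally, write $t=t'\oplus t''$. The sets $\{w:\tau(w)'=s\}$, $s\in2^{\mathbb N}$, are disjoint, so one of them is $p^*$-null. Call it $W_0$, fix $t'$ at the corresponding value, and use $t''$ as the parameter. Q.E.D.

*Example.* Let $S=\mathcal N$ and $C=2^{\mathbb N}\times\mathcal N\times\mathcal N$, with controls written $u=(a,v,b)$. The relation

$$\mathcal O(x)\subset a\quad\text{and}\quad v\not\le_h x\oplus a \tag{5}$$

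is analytic. Let $\Gamma$ be a closed subset of $S\times C$ whose projection along $b$ is (5). Its sections are nonempty, since only countably many $v$ are hyperarithmetic in $x\oplus a$.

Given $p^*\in\mathcal P$ and a Borel set $W_0$ with $p^*(W_0)=0$, put

$$p(\cdot\mid x,u)=p^*,\qquad g(x,u,w)=\sum_na(n)2^{-n},$$

$$f(x,u,w)=\begin{cases}x\oplus u\oplus w&\text{if }w\in W_0,\\ \mathbf 0&\text{otherwise,}\end{cases}$$

where $\mathbf 0$ is the zero sequence. Then $G_k(x,u)=\sum_na(n)2^{-n}+J_{N-k-1}(\mathbf 0)$. So the problem is attained, and the minimizers in (3) are the $u\in\Gamma_x$ with $a=\mathcal O(x)$. It follows from (5) that

$$x\oplus u>_hx\qquad\text{if }u\in\Gamma_x, \tag{6}$$

$$x\oplus u>_h\mathcal O(x)\qquad\text{if }u\text{ is a minimizer at }x. \tag{7}$$

*Proof of the lower bounds in Proposition 1.* We use the Example, with $p^*$ and $W_0$ chosen according to the type of $\mathcal P$. For type I, take $W_0$ empty. For type II, take $p^*,p_1\in\mathcal P$ and $W_0$ with $p^*(W_0)=0<p_1(W_0)$. For type III, use Lemma 3. Write

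$$d_k=x_0\oplus w_0\oplus\cdots\oplus w_{k-1},\qquad Z_k=x_k\oplus u_k .$$

If a plan is of level $n$, then each $Z_k$ is a function of $(x_0,w_0,\dots,w_{k-1})$ of level $n$, because $f$ is Borel. By Lemma A.1 there is a real $z$ such that

$$Z_k\le_h\mathcal O^n(d_k)\qquad\text{for all }k\text{ and all disturbances, whenever }x_0\ge_hz. \tag{8}$$

In each case we contradict (8). All the events below are universally measurable, since $\le_h$ is coanalytic and $\mathcal O$ is of level $1$.

(a) *The constant entries.* For an admissible plan, (6) gives $Z_0>_hx_0$ for every $x_0$, so the plan is not of level $0$. For an optimal plan, (4) shows that $u_0$ is a minimizer. Then (7) gives $Z_0>_h\mathcal O(x_0)$, and the plan is not of level $1$. Uniformly optimal plans are optimal.

(b) *The third row for type II.* Suppose that a uniformly optimal plan is of level $N$. By (a) we may assume $N\ge2$. Let the $w_k$ be independent with law $p_1$, and put $w=w_0\oplus\cdots\oplus w_{N-2}$. The law of $w$ is the image of coin-tossing measure under a Borel map $F$. Choose $x_0\ge_hz$ so that $F(r)\le_hx_0\oplus r$ for all $r$. Lemma A.2, with $t=\mathbf 0$, gives

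$$\mathcal O^N(d_{N-1})\le_h\mathcal O^N(x_0)\oplus w\qquad\text{almost surely.}$$

With positive probability, $w_0,\dots,w_{N-2}$ all lie in $W_0$. Almost surely on this event, (7) gives $x_{k+1}\ge_h\mathcal O(x_k)\oplus w_k$ for $k\le N-2$. Hence $x_{N-1}\ge_h\mathcal O^{N-1}(x_0)\oplus w$. A further application of (7) yields

$$Z_{N-1}>_h\mathcal O(x_{N-1})\ge_h\mathcal O^N(x_0)\oplus w\ge_h\mathcal O^N(d_{N-1}),$$

contrary to (8).

(c) *Type III.* Suppose that $m_0,\dots,m_{N-1}\in\{1,2\}$ and that, for every $x_0$, a plan satisfies

$$Z_k>_h\mathcal O^{m_k-1}(x_k)\qquad\text{q.s.},\quad k<N. \tag{9}$$

Put $M_k=m_0+\cdots+m_{k-1}$. We show that the plan is not of level $M_N-1$. This proves the last column of the table. Indeed, by (6) and (7), an admissible plan satisfies (9) with all $m_k=1$. An optimal plan satisfies it with $m_0=2$ and the other $m_k=1$. A uniformly optimal plan satisfies it with all $m_k=2$.

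Assume that the plan is of level $M_N-1$, and let $z$ be as in (8). There is a Borel map $F:2^{\mathbb N}\times2^{\mathbb N}\to W$ such that $F(t,\cdot)$ carries coin-tossing measure to $p_t$ [6, Lemma 3.22]. Fix $x_0\ge_hz$ so that, for all $t$, $r$ and $w$,

$$F(t,r)\le_hx_0\oplus t\oplus r,\qquad\tau(w)\le_hx_0\oplus w. \tag{10}$$

With $\theta_n$ as in Lemma A.3, put $t_k=\theta_{M_{k+1}}(d_k,Z_k)$, and draw $w_k$ from $p_{t_k}$. These kernels are universally measurable, so they define a law $Q\in\mathcal P^{(N)}$. The event

$$E_k=\{w_j\in W_0\text{ and }\tau(w_j)=t_j\text{ for all }j<k\}$$

has positive $Q$-probability by Lemma 3. We claim that

$$x_k\ge_h\mathcal O^{M_k}(d_k)\qquad Q\text{-almost surely on }E_k. \tag{11}$$

This is clear for $k=0$. Assume it for $k$, and write $n=M_{k+1}$. By (9) and (11),

$$Z_k>_h\mathcal O^{n-1}(d_k)\qquad Q\text{-almost surely on }E_k. \tag{12}$$

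Fix a history at which (12) holds. By Lemma A.3, $t_k$ is $n$-low over $d_k$, and $\mathcal O^n(d_k)\le_hZ_k\oplus t_k$. By (10) and Lemma A.2, $p_{t_k}$-almost every $w_k$ satisfies

$$\mathcal O^n(d_{k+1})\le_h\mathcal O^n(d_k)\oplus w_k\le_hZ_k\oplus t_k\oplus w_k .$$

On $E_{k+1}$ we have $t_k=\tau(w_k)\le_hx_0\oplus w_k$, and also $x_0\le_hZ_k$. The right side is therefore hyperarithmetic in $Z_k\oplus w_k=x_{k+1}$. Fubini's theorem gives (11) for $k+1$.

Thus (12) holds for $k=N-1$, and this contradicts (8). Q.E.D.

*Proof of Proposition 2.* Identify a real number with the indicator of its lower cut in the rationals. For $b\in\mathcal N$, code the graph of $b$ as a set $B\subset\mathbb N$, and put $\kappa(b)=\sum_{n\in B}5^{-n-1}$. The number $\kappa(b)+2\kappa(t)$ has a unique expansion in base $5$, and its digits determine both $b$ and $t$. Hence

$$\kappa(b)+2\kappa(t)\equiv_hb\oplus t,\qquad 2\kappa(t)\equiv_ht .$$

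Let $\Gamma^0$ be the closed constraint set of the Example, and put

$$\Gamma=\big\{(x,\ \kappa(x\oplus u')-x):\ x\in\mathbb R,\ (x,u')\in\Gamma^0\big\}.$$

This is a one-to-one Borel image of a Borel set, so it is Borel. By (6), if $u\in\Gamma_x$ then $x+u=\kappa(b)$ for some $b>_hx$.

Fix any $x_0$. We choose the disturbances so that $x_k\ge_h\mathcal O^k(d_k)$ for every $k$. Given this for $k$, write $x_k+u_k=\kappa(b)$, so that $b>_h\mathcal O^k(d_k)$. Put $t=\theta_{k+1}(d_k,b)$ and $w_k=2\kappa(t)$. By Lemmas A.3 and A.2(a),

$$x_{k+1}\equiv_hb\oplus t\ge_h\mathcal O^{k+1}(d_k)\oplus t\ge_h\mathcal O^{k+1}(d_{k+1}).$$

Thus $x_N\not\le_h\mathcal O^{N-1}(d_N)$. Since $x_0$ can be taken above any given real, Lemma A.1 excludes level $N-1$. Q.E.D.

*Proof of Proposition 3.* Clearly (a) implies (b). Assume (b). We may take $S$ and $C$ to be Borel subsets of $\mathcal N$, and $W=\mathcal N$. The map $(x,w)\mapsto\mathcal O(x\oplus\mu(x)\oplus w)$ is of level $1$. By Lemma A.1 there is a real $z$ such that

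$$\mathcal O(x\oplus\mu(x)\oplus w)\le_h\mathcal O(z\oplus x\oplus w)\qquad\forall x,w. \tag{13}$$

Enlarge $z$ so that $\Gamma$ is $\Delta^1_1(z)$.

Suppose that $\mu(x)\not\le_hz\oplus x$ for some $x$. Put $d=z\oplus x$, $Z=d\oplus\mu(x)$ and $t=\theta_1(d,Z)$. Lemmas A.3 and A.2(a) give $Z\oplus t\ge_h\mathcal O(d\oplus t)$. Taking $w=z\oplus t$ in (13), we obtain

$$\mathcal O^2(d\oplus t)\le_h\mathcal O(Z\oplus t)\le_h\mathcal O(d\oplus t),$$

which is impossible.

So each section $\Gamma_x$ contains a point hyperarithmetic in $z\oplus x$. A $\Delta^1_1(z)$ set with this property has a $\Delta^1_1(z)$ uniformization [10, 4D.4], and (a) follows. Q.E.D.

*Remark.* Over an infinite horizon, the closed loop of control functions of finite level is measurable for the σ-algebra generated by $\bigcup_n\mathcal L^n$. Proposition 2 shows that no single $\mathcal L^n$ suffices. Such closed loops thus use every finite level of the limit σ-algebra, and need nothing beyond the σ-algebra that these levels generate.

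*Remark.* In the Example the growth takes place on disturbances of nominal probability zero. The first column of the table shows that this is in the nature of the problem, since the levels are bounded when such disturbances may be ignored. Also, the constructions in (b)–(e) of § 4 give plans, and we do not claim that these are closed loops of Markov policies. The lower bounds apply to all plans.

## Appendix A: The hyperjump

A *real* is an element of $\mathcal N$, and subsets of $\mathbb N$ are identified with their indicators. Finite tuples of reals are identified with their joins. We write $\le_T$ for Turing reducibility, and $a\le_hb$ if $a$ is $\Delta^1_1$ in $b$. The notation $a>_hb$ means that $b\le_ha$ and $a\not\le_hb$.

The *hyperjump* $\mathcal O(a)\subset\mathbb N$ is the complete $\Pi^1_1$ set relative to $a$. We put $\mathcal O^0(a)=a$ and $\mathcal O^{n+1}(a)=\mathcal O(\mathcal O^n(a))$. The least ordinal not recursive in $a$ is $\omega_1^a$. We use the following known results.

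**(H1)** [10], [11]. The relations $a\le_hb$ and $n\in\mathcal O(a)$ are $\Pi^1_1$. Every set of integers that is $\Sigma^1_1$ in $a$ is recursive in $\mathcal O(a)$. We have $a\le_T\mathcal O(a)$ and $\mathcal O(a)\not\le_ha$. If $a\le_hb$, then $\mathcal O(a)\le_T\mathcal O(b)$. For each Borel map $\beta$ there is a $z$ such that $\beta(y)\le_hz\oplus y$ for all $y$.

**(H2)** (Spector; [11, § II.7]). If $\mathcal O(a)\le_hb$, then $\omega_1^a<\omega_1^b$. The converse holds when $a\le_hb$.

**(H3)** (Sacks; [11, § IV.2]). If $c\not\le_hb$, then $c\not\le_hb\oplus r$ for almost every $r\in2^{\mathbb N}$ under coin-tossing measure.

**(H4)** (Macintyre [9]; see [5, Cor. 2.6]). If $A\ge_T\mathcal O(a)$, there is a $t\in2^{\mathbb N}$ such that $\mathcal O(a\oplus t)\equiv_T\mathcal O(a)\oplus t\equiv_TA$.

**(H5)** (Slaman; Jananthan and Simpson [5, Thm. 3.1]). If $Z\not\le_ha$, there is a $t\in2^{\mathbb N}$ such that $\mathcal O(a\oplus t)\equiv_T\mathcal O(a)\oplus t\equiv_TZ\oplus a\oplus t$.

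These results are stated here in relativized form. For the standard facts about Borel and analytic sets used in the paper, see [8].

**LEMMA A.1.** *Let $X\subset\mathcal N$ be Borel and let $\varphi:X\to\mathcal N$ be of level $n$. There is a real $z$ such that $\varphi(y)\le_h\mathcal O^n(z\oplus y)$ for all $y\in X$.*

*Proof.* The case $n=0$ is part of (H1). Let $\varphi$ be of level $n+1$. It is measurable for the σ-algebra generated by countably many sets

$$A_i=\bigcup_b\bigcap_jE^i_{b|j},\qquad E^i_s\in\mathcal L^n_X .$$

Hence $\varphi=\beta\circ\alpha$, where $\beta$ is Borel and $\alpha(y)=\{i:y\in A_i\}$.

The map $\psi(y)=\{(i,s):y\in E^i_s\}$ is of level $n$, and $\alpha(y)$ is $\Sigma^1_1$ in $\psi(y)$. By the induction hypothesis and (H1), there is a $z'$ with

$$\alpha(y)\le_T\mathcal O(\psi(y))\le_T\mathcal O^{n+1}(z'\oplus y)\qquad\forall y\in X.$$

Let $z$ be the join of $z'$ with a parameter for $\beta$. Q.E.D.

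**DEFINITION A.1.** A real $t$ is *$n$-low over $d$* if $\mathcal O^{j+1}(d)\not\le_h\mathcal O^j(d)\oplus t$ for every $j<n$.

**LEMMA A.2.** *Let $t$ be $n$-low over $d$.*

(a) *We have $\mathcal O^n(d\oplus t)\le_h\mathcal O^n(d)\oplus t$.*

(b) *Let $F$ be Borel, with $F(r)\le_hd\oplus t\oplus r$ for all $r\in2^{\mathbb N}$. Then almost every $w$, under the image of coin-tossing measure by $F$, is $n$-low over $d$. In particular, it satisfies (a) in place of $t$.*

*Proof.* Write $a_j=\mathcal O^j(d)$.

(a) For $j<n$, lowness and (H2) give

$$\omega_1^{a_j\oplus t}\le\omega_1^{a_j}<\omega_1^{a_{j+1}\oplus t}.$$

By (H2) again, $\mathcal O(a_j\oplus t)\le_ha_{j+1}\oplus t$. Induction on $j$, using the monotonicity in (H1), gives $\mathcal O^j(d\oplus t)\le_ha_j\oplus t$ for $j\le n$.

(b) By (H3), almost every $r$ satisfies $a_{j+1}\not\le_ha_j\oplus t\oplus r$ for all $j<n$. For such $r$, the real $F(r)$ is $n$-low over $d$. The set of $n$-low reals is analytic, and hence measurable. Q.E.D.

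The last lemma is a weak counterpart, for iterated hyperjumps, of the join theorem of [13], together with a measurable choice of the joining real.

**LEMMA A.3.** *For each $n\ge1$ there is a universally measurable map $\theta_n:\mathcal N\times\mathcal N\to2^{\mathbb N}$ with the following property. If $Z>_h\mathcal O^{n-1}(d)$, then $t=\theta_n(d,Z)$ is $n$-low over $d$, and $\mathcal O^n(d)\le_hZ\oplus t$.*

*Proof.* Write $a_j=\mathcal O^j(d)$. We first find a $t$ such that

$$a_n\le_TZ\oplus a_{n-1}\oplus t,\qquad a_{j+1}\not\le_ha_j\oplus t\quad(j<n). \tag{A.1}$$

By (H5) there is a $t_{n-1}$ with

$$\mathcal O(a_{n-1}\oplus t_{n-1})\equiv_Ta_n\oplus t_{n-1}\equiv_TZ\oplus a_{n-1}\oplus t_{n-1}.$$

For $j=n-2,\dots,0$, apply (H4) with $a=a_j$ and $A=a_{j+1}\oplus t_{j+1}$. This gives a $t_j$ with

$$\mathcal O(a_j\oplus t_j)\equiv_Ta_{j+1}\oplus t_j\equiv_Ta_{j+1}\oplus t_{j+1}.$$

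Put $t=t_0$. Since $a_j\le_Ta_{j+1}$, induction gives $a_j\oplus t\equiv_Ta_j\oplus t_j$ for all $j<n$. The case $j=n-1$ yields the first part of (A.1). It also follows that $\mathcal O(a_j\oplus t)\equiv_Ta_{j+1}\oplus t$ for $j<n$. If $a_{j+1}\le_ha_j\oplus t$, then $a_j\oplus t$ would have its own hyperjump hyperarithmetic in it, contrary to (H1). This proves (A.1).

Now regard $a_0,\dots,a_n,Z,t$ as independent variables. Then (A.1) defines an analytic set. By (F2) it has a selector of level $1$, giving $t$ in terms of $(a_0,\dots,a_n,Z)$. Extend this selector by a constant and substitute $a_j=\mathcal O^j(d)$. The resulting map $\theta_n$ is universally measurable. Since $a_{n-1}\le_hZ$, (A.1) gives the required properties. Q.E.D.

## REFERENCES

[1] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York, 1978.

[2] D. Blackwell, D. Freedman and M. Orkin, *The optimal reward operator in dynamic programming*, Ann. Probability, 2 (1974), pp. 926–941.

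[3] B. Bouchard and M. Nutz, *Arbitrage and duality in nondominated discrete-time models*, Ann. Appl. Probab., 25 (2015), pp. 823–859.

[4] J. P. Burgess and R. D. Mauldin, *Conditional distributions and orthogonal measures*, Ann. Probability, 9 (1981), pp. 902–906.

[5] H. R. Jananthan and S. G. Simpson, *Turing degrees of hyperjumps*, arXiv:2101.08818, 2021.

[6] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Springer, New York, 2002.

[7] T. Kihara, *Decomposing Borel functions using the Shore–Slaman join theorem*, Fund. Math., 230 (2015), pp. 1–13.

[8] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[9] J. M. Macintyre, *Transfinite extensions of Friedberg's completeness criterion*, J. Symbolic Logic, 42 (1977), pp. 1–10.

[10] Y. N. Moschovakis, *Descriptive Set Theory*, 2nd ed., American Mathematical Society, Providence, RI, 2009.

[11] G. E. Sacks, *Higher Recursion Theory*, Springer, Berlin, 1990.

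[12] E. Selivanovskij, *Ob odnom klasse effektivnyh množestv (množestva C)*, Mat. Sbornik, 35 (1928), pp. 379–413.

[13] R. A. Shore and T. A. Slaman, *Defining the Turing jump*, Math. Res. Lett., 6 (1999), pp. 711–722.

[14] S. E. Shreve, *Probability measures and the C-sets of Selivanovskij*, Pacific J. Math., 79 (1978), pp. 189–196.

[15] S. E. Shreve and D. P. Bertsekas, *Alternative theoretical frameworks for finite horizon discrete-time stochastic optimal control*, SIAM J. Control Optim., 16 (1978), pp. 953–978.

[16] V. V. Srivatsa, *Measure and category approximations for C-sets*, Trans. Amer. Math. Soc., 278 (1983), pp. 495–505.

[17] H. Yu, *On strategic measures and optimality properties in discrete-time stochastic control with universally measurable policies*, arXiv:2206.06492, 2022.
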